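# Realizable RL Is Efficient When Success Visitations Rank States with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A discriminator that separates a base policy's successful episodes from its failed ones yields a dense reward, and such rewards accelerate reinforcement learning (RL) in practice. The discriminator measures the prospects of the base policy, however, and these can be far from the optimal ones. We show that it only has to put states in the right *order*. Suppose that a gap of $d$ in optimal success probability between two states at the same step implies a gap of at least $d/\Lambda$ under the base policy. Suppose also that the optimal value function and an optimal policy lie in given finite classes. Then, in any stochastic environment with $A$ actions and horizon $H$, an $\varepsilon$-optimal policy can be learned from outcome labels. The numbers of episodes and classification-oracle calls are polynomial in $\Lambda$, $A$, $H$, $1/\varepsilon$ and the log class sizes. We need no resets, coverage, Bellman completeness or low Bellman rank. We also determine the cost of ranking errors up to constants. When all optimal values are 0 or 1, we give a nearly tight bound, independent of the horizon, on the total number of avoidable failures.

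## 1 Introduction

Finetuning a pretrained policy with RL often means learning from one bit per episode: whether the task was completed. Tsao, Wagenmaker and Levine [1] turn this bit into dense feedback. Their *success visitation matching* (SVM) reward is the clipped log-ratio between the visitations of successful and failed episodes. They prove that it preserves optimal policies in deterministic environments with count-based estimates. The speedup itself, and the behavior under stochastic dynamics and function approximation, are supported only by experiments.

It is not clear why a speedup should be possible. The visitation ratio reflects how well the *base* policy does from a state, so acting greedily on it can be badly suboptimal. Good function approximation is not enough either. Even if a small class contains the optimal action-value function, RL can need exponentially many episodes [2, 3]. Positive results typically add structure on the dynamics, closure properties of the class, or resets.

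In this work we isolate a different reason for tractability. The intuition behind SVM is that the ratio measures progress. We formalize this as an ordinal condition: better states should receive detectably higher scores. The scores may otherwise be distorted in an unknown way that changes with the time step. We assume finitely many actions, and that the optimal value function and an optimal policy lie in known finite classes. Our results are as follows.

- **A correct ranking makes RL efficient.** Our algorithm, *success visitation ranking* (SVR), finds a near-optimal policy in stochastic environments. Its numbers of episodes and oracle calls are polynomial in the problem parameters, including the inverse margin $\Lambda$ (Theorem 4.1). The true discriminator need not belong to any small class.
- **Only the discriminator pays for rare successes.** Suppose every state is either solvable with certainty or hopeless, as in deterministic environments, and the base policy succeeds with probability at least $p$ from solvable states. Then a second algorithm fails on solvable tasks only $O(A\log|\Pi|+(A/p)\log(|\mathcal G|/\delta))$ times in total, with probability $1-\delta$. Here $\Pi$ is the policy class and $\mathcal G$ the value class (Theorem 4.3).
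- **The ranking is the source of the gain.** With $n$ episodes, for $n$ between a polynomial and roughly $A^H$, ranking errors of size $\zeta$ cost order $\min\{1,H\zeta/\log_A n\}$ (Theorem 5.1). If the scores determine the optimal values but do not order them, exponentially many episodes can be necessary (Proposition 5.2).

## 2 Related Work

**Reward shaping for RL.** Potential-based shaping preserves optimal policies [4]. Existing efficiency guarantees are stated in terms of how closely a supplied heuristic approximates optimal values [5, 6, 7]. Our heuristic is observed only through outcome labels, and we assume only that it orders states correctly.

**Learning from rollouts of a base policy.** We roll in with the learner and roll out with a fixed policy, as in forward training and AggreVaTe [8, 9]. Those methods are compared with the reference policy. The closest work is the *effective horizon* of Laidlaw et al. [10]. They reach optimality when $k$-step lookahead on the random policy's values is optimal and those values can be regressed, at a cost exponential in $k$. Our condition allows the required lookahead to be the full horizon (Section 5).

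**RL with general function approximation.** Realizability suffices under low Bellman rank [11], although the algorithm of [11] is not oracle-efficient [12]. Coverability suffices together with Bellman completeness [13], or with realizability and resets [14]. A realizable policy class with a covering reset distribution does not suffice [15]. Our condition permits exponentially large Bellman rank and coverability (Appendix B). To our knowledge, no earlier result obtains near-optimality from realizability and an ordinal condition on a base policy.

**Techniques.** We fit discriminators by multicalibration [16]. That one such predictor serves many unknown monotone links is the idea behind omnipredictors and their use for single-index models [17, 18]. Our optimistic updates follow delayed Q-learning [19] and learning with a known state aggregation [20]. Here the aggregation is learned, changes in every round, and need not determine transitions or optimal actions. The second algorithm builds on weighted majority [21].

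## 3 Preliminaries

We consider an MDP with a countable state space, $A$ actions and horizon $H$. States record their time step. An episode $s_1,a_1,\dots,s_H,a_H,s_{H+1}$ starts from a random initial state and ends with the outcome $R=r^{\mathrm{out}}(s_{H+1})\in\{0,1\}$. Early termination is modeled by absorbing *won* and *lost* states. The learner interacts only by running complete episodes.

Let $\mathcal J(\pi)$ be the success probability of $\pi$, let $V^\star(s)$ be the optimal success probability from $s$, and let $\mathcal J^\star=\mathbb E[V^\star(s_1)]$. The learner can execute a Markov base policy $\pi_{\mathrm{pre}}$. Its success probability from $s$, denoted $v(s)$, is unknown.

We are given a finite class $\mathcal G$ of $[0,1]$-valued functions of the state, each equal to $r^{\mathrm{out}}$ at step $H+1$, and a finite class $\Pi$ of deterministic policies. *Realizability* means that $V^\star\in\mathcal G$ and that some $\pi^\star\in\Pi$ is optimal from every state. A class containing $Q^\star$ supplies both, by maximizing over actions.

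An *oracle call* solves a weighted classification problem on a dataset, either over $\Pi$ or over level sets of functions in $\mathcal G$. We write $x_+=\max\{x,0\}$, and $\widehat{\mathbb E}$ for an empirical mean.

## 4 Success Visitation Ranking Process Rewards

### 4.1 A Correct Ranking Enables Efficient RL

Run any policy up to step $h$ and finish with $\pi_{\mathrm{pre}}$. Let $w_h^+$ and $w_h^-$ be the laws of $s_h$ given success and failure. By Bayes' rule,

$$\log\frac{w_h^+(s)}{w_h^-(s)}=\log\frac{v(s)}{1-v(s)}+\text{const}.$$

The state-level visitation ratio therefore orders states by $v$. We ask that this order be approximately right.

**Definition.** Let $\Lambda\ge1$ and $\zeta\ge0$. A function $g$ is *$(\Lambda,\zeta)$-ranked* if, for all states $s,s'$ at the same step $h\le H$,

$$g(s)-g(s')\le\Lambda\,\big(v(s)-v(s')\big)_++\zeta. \tag{1}$$

For example, $V^\star$ is $(\Lambda,0)$-ranked if $v$ is, at each step, any increasing function of $V^\star$ with slope at least $1/\Lambda$. The condition is one-sided: equally good states may have very different values of $v$.

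**Theorem 4.1.** *Assume realizability, and assume that $V^\star$ is $(\Lambda,\zeta)$-ranked. Given $\Lambda$ and $\varepsilon,\delta\in(0,1)$, Algorithm 1 uses*

$$\mathrm{poly}\big(\Lambda,A,H,1/\varepsilon,\log(|\mathcal G||\Pi|/\delta)\big)$$

*episodes and oracle calls. With probability at least $1-\delta$, it returns $\widehat\pi$ with*

$$\mathcal J(\widehat\pi)\ge\mathcal J^\star-H\zeta-\varepsilon.$$

This follows from a guarantee that makes no assumption on the environment or the classes. The algorithm attains every success rate that a ranked function in $\mathcal G$ certifies.

**Theorem 4.2.** *In any environment, and with the same resources, the following holds with probability at least $1-\delta$. For all $\zeta,\eta\ge0$, every $(\Lambda,\zeta)$-ranked $g\in\mathcal G$, and every $\pi^\circ\in\Pi$ satisfying*

$$g(s)\le\mathbb E[g(s')\mid s,\pi^\circ(s)]+\eta\qquad\text{at all nonterminal }s, \tag{2}$$

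*where $s'$ is the next state, the output of Algorithm 1 satisfies*

$$\mathcal J(\widehat\pi)\ge\mathbb E[g(s_1)]-H(\zeta+\eta)-\varepsilon.$$

The proof is in Appendix A. Theorem 4.1 is the case $g=V^\star$, $\pi^\circ=\pi^\star$, $\eta=0$.

As a second example, suppose transitions are deterministic, $\Pi$ contains a policy along which $v$ never decreases, and $g=\min\{1,kv\}$ lies in $\mathcal G$. Then (1) and (2) hold with $\Lambda=k$ and $\zeta=\eta=0$. Since $g\ge1-(1-v)^k$, one attempt of the learned policy is within $\varepsilon$ of the best of $k$ attempts of the base policy, or better.

### 4.2 Reinforcement Learning with Success Visitation Ranking

SVM passes its discriminator through a fixed link, the clipped logit. SVR learns a link $U_h$ for each step along with a discriminator $f_h$, and acts greedily on the process reward

$$r^{\mathrm{svr}}_h=U_{h+1}(f_{h+1}(s_{h+1}))-U_h(f_h(s_h)).$$

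The second term does not depend on $a_h$, so the algorithm omits it. Set

$$\gamma=\frac{\varepsilon}{15H},\qquad B=\Big\lceil\frac{2\Lambda}{\gamma}\Big\rceil,\qquad\rho=\frac{\gamma}{B+1},\qquad\xi=\frac{\gamma\rho}{4AB(B+1)}.$$

Scores lie in the grid $\mathcal B=\{0,1/B,\dots,1\}$. Let $\mathcal T$ consist of the sets $\{g\ge c\}$ and $\{g\le c\}$ for $g\in\mathcal G$ and $c\in\mathcal B$.

**Fitting the discriminator.** Given pairs $(s,R)$, the procedure Fit starts from $f\equiv0$. While some $b\in\mathcal B$, $T\in\mathcal T$ and $\sigma\in\{\pm1\}$ satisfy

$$\widehat{\mathbb E}\Big[\mathbb I\{f(s)=b,\ s\in T\}\,\big(\sigma(R-b)-1/B\big)\Big]>\xi, \tag{3}$$

it adds $\sigma/B$ to $f$ on $\{f=b\}\cap T$. Searching for a violation takes one oracle call per pair $(b,\sigma)$.

**Algorithm 1: RL with the SVR process reward** (the batch size $n_0$ is set in Appendix A)

Initialize $U_h(b)=1$ for all $h\le H$ and $b\in\mathcal B$. Fix $f_{H+1}=r^{\mathrm{out}}$ and $U_{H+1}(b)=b$. Repeat the following round.

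1. Run $\pi_{\mathrm{pre}}$ for $n_0$ episodes, and Fit $f_1$ to the pairs $(s_1,R)$.
2. For $h=1,\dots,H$:
   - Collect two batches of $n_0$ episodes. Each follows $\widehat\pi$ before step $h$, takes a uniform action at step $h$, and finishes with $\pi_{\mathrm{pre}}$.
   - If $h<H$, Fit $f_{h+1}$ to the pairs $(s_{h+1},R)$ of the first batch.
   - On the second batch, let $\widehat m_h(b)$ be the fraction of episodes with $f_h(s_h)=b$, and compute
   $$\widehat y_h(b)=\max_{\pi\in\Pi}\ \widehat{\mathbb E}\big[A\,\mathbb I\{f_h(s_h)=b,\ a_h=\pi(s_h)\}\,U_{h+1}(f_{h+1}(s_{h+1}))\big]. \tag{4}$$
   - With $\pi_{h,b}$ a maximizer in (4), set $\widehat\pi(s)=\pi_{h,f_h(s)}(s)$ at step $h$.
3. If some $(h,b)$ has $\widehat m_h(b)\ge\rho$ and $\widehat y_h(b)/\widehat m_h(b)\le U_h(b)-\gamma$, replace $U_h(b)$ by this ratio. Otherwise return $\widehat\pi$.

**Why the link transfers.** The discriminator may be a poor estimate of $v$, and it is refit on new states in every round. Nevertheless, under the assumptions of Theorem 4.1, a score $b$ always has the same meaning. Apart from a set of small probability, states with that score have optimal value close to a number $\phi_h(b)$ that does not depend on the round. What is learned about a score in one region therefore remains valid in every other region. The learner has to explore only $H(B+1)$ scores, however many states there are.

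### 4.3 Solvable-or-Hopeless Tasks Need Boundedly Many Failures

The polynomial in Theorem 4.1 is large, and we have not optimized it. A nearly sharp bound is available when $V^\star$ takes only the values 0 and 1. This includes all deterministic environments, and stochastic ones in which noise can always be corrected. If $v\ge pV^\star$, then $V^\star$ is $(1/p,0)$-ranked.

**Theorem 4.3.** *Assume realizability, $V^\star\in\{0,1\}$, and $v\ge pV^\star$ for a known $p\in(0,1]$. Initial states may be chosen adversarially. With probability at least $1-\delta$, over an infinite run, Algorithm 2 (Appendix B) fails in at most*

$$32A\Big(\log|\Pi|+\frac1p\log\frac{|\mathcal G|}{\delta}\Big)$$

*episodes with $V^\star(s_1)=1$.*

*Conversely, for $A\ge3$ there are such families with $|\mathcal G|=1$ on which every learner has $\Omega(A\log|\Pi|/\log A)$ expected failures. For every $p\le1/4$ there are also such families, with $|\Pi|=|\mathcal G|$, that force $\Omega\big(A\log|\mathcal G|/(p\log(A/p))\big)$ expected failures.*

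The factor $1/p$ does not multiply the complexity of the policy class. Rollouts of the base policy teach the learner which states are solvable, and failures then teach it which actions to avoid. Unlike Algorithm 1, this algorithm enumerates the classes.

## 5 Understanding SVR Process Rewards

We now remove the ingredients one at a time. Proofs are in Appendix C.

**How much do ranking errors cost?** The term $H\zeta$ can be reduced, but only logarithmically in the number of episodes.

**Theorem 5.1.**

*(a) Under the assumptions of Theorem 4.1, for every integer $L\ge1$, suboptimality $\lceil H/L\rceil\zeta+\varepsilon$ is attainable with probability $1-\delta$. The number of episodes is $A^{3L}\,\mathrm{poly}(\Lambda,H,1/\varepsilon,\log(|\mathcal G||\Pi|/\delta))$, and the returned policy may use memory.*

*(b) Let $A\ge2$ and $L=\lceil\log_A(2n+2)\rceil\le H$. There is a realizable family with $|\mathcal G|,|\Pi|\le A^H$ in which $V^\star$ is $(1,\zeta)$-ranked, such that every learner using $n$ episodes has expected suboptimality at least $\frac12\min\{1,\lfloor H/L\rfloor\zeta\}$ on some member.*

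Take $L=\lfloor\frac16\log_A n\rfloor$ in (a). The two bounds then agree up to constants and the additive $\varepsilon$, provided $n$ exceeds a fixed polynomial in the parameters and $2n+2\le A^H$.

**Are the order, the value class and the failed episodes all needed?** Each one is.

**Proposition 5.2.** *In each case below there is a family with $A\le3$, $|\Pi|=2^H$ and $\pi^\star\in\Pi$, such that every learner using fewer than $2^{H-2}$ episodes has expected suboptimality at least $1/3$ on some member.*

1. *(No order.) $V^\star\in\mathcal G$ with $|\mathcal G|\le2^H$, and $V^\star$ is a known 4-Lipschitz but nonmonotone function of $v$.*
2. *(No value class.) $V^\star$ is $(2,0)$-ranked, but no class $\mathcal G$ is given.*
3. *(No failures.) $V^\star$ is $(2,0)$-ranked and $\mathcal G=\{V^\star\}$, but the learner retains nothing from a failed episode except its label.*

In the third family, updates computed only from successful episodes, such as filtered behavior cloning or REINFORCE without a baseline, need exponentially many episodes. Algorithm 2 fails only $O(H+\log(1/\delta))$ times. This supports the finding of [1] that negative feedback matters.

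**Must the link be learned?** For a learner with limited lookahead, it must. Take two actions and a uniform base policy. At the first step, action 0 wins with probability $3/4$ and otherwise loses. Action 1 enters a corridor in which actions have no effect until step $H$. In one environment, exactly one of the two final actions wins. In another, each wins with probability $1/2$.

In both environments $V^\star$ is $(2,0)$-ranked, and the base policy's success and failure state visitations are identical. Any state reward computed from these visitations, maximized with lookahead shorter than $H$, selects the same first action in both. That action loses $1/4$ in one of them.

## 6 Conclusion

We have shown that a base policy makes realizable RL efficient whenever its success visitations rank states correctly with an inverse-polynomial margin. The result has three main limitations. The ranking must hold across all states at a given step. The general polynomial is large, and the classification oracles may be computationally hard. Finally, the guarantees concern our algorithms, not the fixed-link algorithm of [1].

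The proof of Theorem 4.2 uses the base policy only to obtain a bounded, unbiased sample of $v(s)$. It therefore applies equally to other noisy progress signals, such as scores from a person or a vision-language model.

## A Proof of Theorem 4.2

**Step 1: termination.** Condition (3) cannot hold for $(b,\sigma)=(1,+1)$ or $(0,-1)$, so $f$ stays on the grid. Since

$$(R-b)^2-(R-b-\sigma/B)^2\ge\frac2B\big(\sigma(R-b)-1/B\big),$$

each update in Fit lowers the empirical squared error by more than $2\xi/B$. That error starts at most 1, so Fit makes at most $B/(2\xi)$ updates.

Each nonfinal round lowers an entry of $U$ by at least $\gamma$, and all entries stay in $[0,1]$. There are thus at most $1+H(B+1)/\gamma$ rounds, each with $(2H+1)n_0$ episodes. For a large absolute constant $C$, take

$$n_0=\big\lceil CB\xi^{-3}\log(HB|\mathcal G||\Pi|/\delta)\big\rceil.$$

The total number of episodes is $\widetilde O\big(A^3\Lambda^{11}H^{20}\varepsilon^{-18}\log(|\mathcal G||\Pi|/\delta)\big)$. The number of oracle calls is also polynomial.

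**Step 2: concentration.** Conditionally on the past, each batch is i.i.d. Let $m_h(b)$ be the expectation of $\widehat m_h(b)$. Let $y_h(b,\pi)$ be the expectation of the objective in (4). By importance weighting,

$$y_h(b,\pi)=\mathbb E\big[\mathbb I\{f_h(s_h)=b\}\,U_{h+1}(f_{h+1}(s_{h+1}))\big],$$

where the episode follows $\widehat\pi$ before step $h$ and $\pi$ at step $h$.

With probability at least $1-\delta$, the following hold throughout the run.

- **(E1)** For each output of Fit and all $(b,T,\sigma)$, the population version of the left side of (3) is at most $2\xi$.
- **(E2)** Each $\widehat m_h(b)$, and the objective in (4) for each $\pi\in\Pi$, is within $\gamma\rho$ of its expectation.

For (E1), there are at most $D=4(B+1)^2|\mathcal G|$ triples $(b,T,\sigma)$. A possible output of Fit, together with a test triple, is described by a list of at most $1+B/(2\xi)$ triples. The logarithm of the number of lists is $O((B/\xi)\log D)$. The summands in (3) lie in $[-2,1]$, so Hoeffding's inequality gives accuracy $\xi$ uniformly over lists.

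For (E2), the summands lie in $[0,A]$, and $\gamma\rho/A\ge\xi$, so Hoeffding's inequality applies again. A union bound over steps and rounds proves both claims. We work on this event, which does not depend on $g$ or $\pi^\circ$.

**Step 3: scores have a fixed meaning.** Fix $g$ and $\pi^\circ$ as in the theorem. For $h\le H$ and $x\in[0,1]$, define

$$\phi_h(x)=\Big(\sup_{s\text{ at step }h}\big\{g(s)-\Lambda(v(s)-x)_+\big\}\Big)_+.$$

This function is nondecreasing, $\Lambda$-Lipschitz and $[0,1]$-valued. By (1),

$$g(s)\le\phi_h(v(s))\le g(s)+\zeta. \tag{5}$$

In a given round, call a state $s$ at step $h\le H$ *good* if

$$\phi_h(f_h(s))-\zeta-2\gamma\le g(s)\le\phi_h(f_h(s))+2\gamma, \tag{6}$$

and *bad* otherwise. Terminal states are good. We bound the probability of bad states under the law on which $f_h$ was fit. Under that law, $\mathbb E[R\mid s_h]=v(s_h)$.

Fix a score $b$, and suppose some state with this score violates the upper bound in (6). Let $c$ be the smallest grid point with $c\ge\phi_h(b)+\gamma$. Since $1/B\le\gamma$, all such states lie in $E=\{f_h=b,\ g\ge c\}$. On $E$, inequality (5) gives $\phi_h(v)\ge\phi_h(b)+\gamma$. Monotonicity and the Lipschitz bound then give

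$$v\ge b+\gamma/\Lambda\ge b+2/B.$$

Applying (E1) with $\sigma=+1$ yields $\mathbb P(E)/B\le2\xi$.

For the lower bound in (6), let $c$ be the largest grid point with $c\le\phi_h(b)-\zeta-\gamma$. The violating states, if any, lie in $\{f_h=b,\ g\le c\}$. There $\phi_h(v)\le\phi_h(b)-\gamma$, so $v\le b-2/B$. By (E1) with $\sigma=-1$, this set also has probability at most $2\xi B$.

Summing over $b$, bad states have probability at most $4\xi B(B+1)=\gamma\rho/A$. For $h\ge2$, replacing the uniform action at step $h-1$ by any other rule increases probabilities by a factor of at most $A$. Hence

$$\mathbb P(s_h\text{ is bad})\le\gamma\rho \tag{7}$$

whenever the episode follows $\widehat\pi$ before step $h-1$, whatever rule is used at step $h-1$. The bound also holds for $h=1$.

**Step 4: the link remains optimistic.** Let $e_h=(H+1-h)(\zeta+\eta+8\gamma)$. We show by induction over rounds that

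$$U_h(b)\ge\phi_h(b)-e_h\qquad\text{for all }h\le H,\ b\in\mathcal B. \tag{8}$$

This holds initially. While it holds, (6) and the bounds $U\ge0$ and $g\le1$ imply

$$U_h(f_h(s))\ge g(s)-2\gamma-e_h-\mathbb I\{s\text{ is bad}\}. \tag{9}$$

Inequality (9) also holds at step $H+1$, where $U_{H+1}(f_{H+1}(s))=g(s)$.

Suppose entry $(h,b)$ is updated. Apply (9) at step $h+1$, followed by (2) and (7), to get

$$y_h(b,\pi^\circ)\ge\mathbb E\big[\mathbb I\{f_h(s_h)=b\}\,(g(s_h)-\eta-2\gamma-e_{h+1})\big]-\gamma\rho.$$

On $\{f_h=b\}$, inequality (6) gives $g(s_h)\ge\phi_h(b)-\zeta-2\gamma-\mathbb I\{s_h\text{ is bad}\}$. Using (7) again,

$$y_h(b,\pi^\circ)\ge m_h(b)\,t-2\gamma\rho,\qquad t=\phi_h(b)-\zeta-\eta-4\gamma-e_{h+1}\le1.$$

Note that $t-4\gamma=\phi_h(b)-e_h$. If $t\le0$, then (8) is preserved because the new entry is nonnegative. If $t>0$, then (E2) gives

$$\widehat y_h(b)\ge y_h(b,\pi^\circ)-\gamma\rho\ge\widehat m_h(b)\,t-4\gamma\rho.$$

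Since $\widehat m_h(b)\ge\rho$, the new entry is at least $t-4\gamma$. This proves (8).

**Concluding the proof.** In the final round, let $u_h=\mathbb E^{\widehat\pi}[U_h(f_h(s_h))]$, so that $u_{H+1}=\mathcal J(\widehat\pi)$. No entry is updated in this round. Thus each $(h,b)$ has either $\widehat m_h(b)<\rho$ or $\widehat y_h(b)>\widehat m_h(b)(U_h(b)-\gamma)$. In both cases,

$$\widehat y_h(b)\ge\widehat m_h(b)U_h(b)-\gamma\,\widehat m_h(b)-\rho.$$

Summing over $b$ and applying (E2) twice,

$$u_{h+1}=\sum_b y_h(b,\pi_{h,b})\ge u_h-\gamma-(B+1)(\rho+2\gamma\rho)\ge u_h-4\gamma.$$

By (7) and (9), $u_1\ge\mathbb E[g(s_1)]-e_1-3\gamma$. Therefore

$$\mathcal J(\widehat\pi)\ge\mathbb E[g(s_1)]-H(\zeta+\eta)-(12H+3)\gamma,$$

and $(12H+3)\gamma\le\varepsilon$. ∎

## B Proof of Theorem 4.3

Discard the members of $\mathcal G$ that are not $\{0,1\}$-valued. Each remaining $g$ has a weight $W_g$, initially 1, and a set of policies $\Pi_g$, initially $\Pi$. Let $q_g(a\mid s)$ be the fraction of $\Pi_g$ that plays $a$ at $s$. Functions of weight zero are dropped.

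**Algorithm 2** (one episode)

1. While the functions with $g(s)=1$ hold more than half of the total weight, play an action maximizing $\sum_{g:\,g(s)=1}W_g\,q_g(a\mid s)$.
2. At the first state $s_\tau$, possibly terminal, where they hold at most half, *hand over* to $\pi_{\mathrm{pre}}$ for the rest of the episode. If there is no handover, make no update.
3. If $R=1$, multiply each $W_g$ by $\frac32g(s_\tau)$. If $R=0$, multiply it by $1-\frac p8g(s_\tau)$.
4. If $\tau>1$, consider each $g$ with $g(s_{\tau-1})=1$ and $g(s_\tau)=0$. Multiply $W_g$ by $(1-q_g(a_{\tau-1}\mid s_{\tau-1}))^p$. Then delete from $\Pi_g$ the policies that play $a_{\tau-1}$ at $s_{\tau-1}$.

Every failed episode has a handover, because all $g$ vanish at its terminal state. Let $N_1$ count handovers with $\tau>1$. Let $N_0$ count those with $\tau=1$ and $V^\star(s_1)=1$. It suffices to bound $N_0+N_1$.

**The total weight decreases.** At a handover, let $z\le1/2$ be the fraction of the weight with $g(s_\tau)=1$. If $R=1$, the total is multiplied by at most $3z/2\le3/4$. If $R=0$, no weight increases. When $R=0$ and $\tau>1$, there are two cases.

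*Case 1: $z\ge1/(4A)$.* Step 3 multiplies the total by at most $1-p/(32A)$.

*Case 2: $z<1/(4A)$.* Normalize the weights before the update to sum to 1. By the choice of action,

$$\sum_{g:\,g(s_{\tau-1})=1}W_g\,q_g(a_{\tau-1}\mid s_{\tau-1})\ge\frac1{2A}.$$

Functions with $g(s_\tau)=1$ contribute at most $z$ to this sum, so those updated in step 4 contribute at least $1/(4A)$. Since $(1-q)^p\le1-pq$, the total is multiplied by at most $1-p/(4A)$.

It follows that at all times

$$\sum_gW_g\le|\mathcal G|\,e^{-pN_1/(32A)}. \tag{10}$$

**The weight of $V^\star$ stays large.** Under $\pi^\star$, a state of value 1 leads almost surely to another state of value 1. So $\pi^\star$ is never deleted from $\Pi_{V^\star}$. The step 4 factors of $V^\star$ therefore telescope to $(|\Pi_{V^\star}|/|\Pi|)^p\ge|\Pi|^{-p}$.

Let $X$ be the product of the step 3 factors of $V^\star$. If $V^\star(s_\tau)=0$, then $R=0$ almost surely and the factor is 1. Otherwise $v=v(s_\tau)\ge p$, and the reciprocal of the factor has conditional mean

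$$\frac23v+\frac{1-v}{1-p/8}\le1-\frac p3+\frac p7\le e^{-p/6}.$$

Thus $X^{-1}e^{pN_0/6}$ is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, with probability at least $1-\delta$ it never exceeds $1/\delta$. Combining this with (10),

$$\delta\,e^{pN_0/6}\,|\Pi|^{-p}\le W_{V^\star}\le|\mathcal G|\,e^{-pN_1/(32A)}.$$

Taking logarithms gives the upper bound.

**Lower bounds.** For the first term, take $H=1$, a uniform base policy, and $k$ initial states, each with one uniformly random winning action. Then $|\mathcal G|=1$ and $|\Pi|=A^k$. Presenting each state $A$ times forces at least $k(A-1)/2$ expected failures.

For the second term, use $A-1$ actions as letters and one as *cash out*. Each of $k$ initial states has an independent uniform password of length $H=1+\lceil\log_{A-1}(1/p)\rceil$. A state records its initial state and the letters entered. Entering the full password wins, and any other full string loses. Cashing out wins with probability $p$ after a correct prefix, and loses otherwise. The base policy always cashes out, so $v\ge pV^\star$. Both classes can be indexed by the passwords, padding $\mathcal G$ if needed, so their log sizes are at most $2k\log(A/p)$.

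Present each initial state $n=\lfloor(A-1)/(4p)\rfloor$ times. Fix one of them and condition on the other passwords. Couple its episodes with a reference process in which only an immediate cash-out can win. The reference process is independent of the password, so the two differ with probability at most

$$n\Big(\frac p{A-1}+(A-1)^{-H}\Big)\le\frac12.$$

Each episode therefore succeeds with probability at most $p+1/2\le3/4$. The expected number of failures is at least $kn/4\ge k(A-1)/(32p)$. ∎

**Remark.** Take this family with $k=1$ and arbitrary $H$. It satisfies the assumptions of Theorem 4.1 with $\Lambda=1/p$ and $\zeta=0$. Each of the $(A-1)^{H-1}$ prefixes at step $H$ can be reached with certainty, so coverability is exponential. At a wrong prefix, a candidate password has Bellman error 1 if it extends that prefix and 0 otherwise. The matrix of average Bellman errors thus contains an identity matrix of order $(A-1)^{H-1}-1$, so the Bellman rank is exponential too.

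## C Proofs for Section 5

**Proof of Theorem 5.1(a).** Divide the horizon into $\lceil H/L\rceil$ blocks of length at most $L$, and run Algorithm 1 with one discriminator and one link per block. In a block of length $\ell$, explore with $\ell$ uniform actions. In (4), use the weight $A^\ell$ and require all $\ell$ actions to agree with $\pi$. The policy selected by the score at the start of a block is followed throughout that block.

Appendix A uses three facts about a step. Its importance weights are unbiased and bounded by $A$. Any rule's next-state law is at most $A$ times that of the uniform rule. Inequality (2) holds. For blocks, the first two facts hold with $A^L$ in place of $A$, and the third holds for $(V^\star,\pi^\star)$ with $\eta=0$. The proof therefore applies with $(A,H)$ replaced by $(A^L,\lceil H/L\rceil)$. ∎

The lower bounds use a standard guessing argument.

**Lemma C.1.** *Let a password $\theta$ be uniform on $\Theta$, and suppose each episode enters at most one candidate. Suppose the interaction can be coupled with a reference process independent of $\theta$, so that the two agree until $\theta$ is entered, except with probability $\alpha$. After $n$ episodes, the returned policy enters $\theta$ with probability at most $(n+1)/|\Theta|+\alpha$.*

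*Proof.* Run the returned policy as episode $n+1$ of the interaction. The reference process enters at most $n+1$ candidates, all independent of $\theta$. Apply a union bound. ∎

**Proof of Theorem 5.1(b).** Let $K=\lfloor H/L\rfloor$ and $\zeta'=\min\{\zeta,1/K\}$. Give each of $K$ consecutive blocks an independent uniform password of $L$ actions. Nonterminal states are action histories. An episode succeeds with probability $\zeta'$ times the number of correct passwords, and the base policy is uniform. Both classes are indexed by the passwords.

Consider a state in block $j$ with $\ell$ actions of that block remaining. Let $I$ indicate that the block is correct so far. Then

$$V^\star-v=\zeta'\big[I\,(1-A^{-\ell})+(K-j)(1-A^{-L})\big].$$

After the last block, $V^\star=v$. So $V^\star-v$ varies by at most $\zeta$ within a step, and $V^\star$ is $(1,\zeta)$-ranked.

Fix all passwords but one, and let the reference process count that block as wrong. By Lemma C.1, the returned policy gets the block right with probability at most $(n+1)/A^L\le1/2$. Summing over blocks, its expected suboptimality is at least $K\zeta'/2$. ∎

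**Proof of Proposition 5.2.** In each family, $\theta$ is uniform on $\{0,1\}^H$, entering $\theta$ wins, and $\Pi$ consists of the $2^H$ fixed strings. Where tags are used, they are uniform on $[N]$ for a large even $N$, and $\chi:[N]\to\{0,1\}$ is a hidden, uniformly random balanced function. As $N\to\infty$, the values of $\chi$ at the tags drawn can be coupled to independent fair bits, with failure probability $\alpha\to0$.

*No order.* A state records one tag $z$, drawn at the start, and the letters entered. Any wrong full string wins with probability $1/2$. A third action cashes out, and the base policy always takes it. Cashing out wins with probability $3/8$ after a correct prefix and $(1+\chi(z))/4$ otherwise.

Thus $V^\star$ is 1 on correct prefixes and $1/2$ on wrong ones, and it depends only on $\theta$. The possible pairs $(v,V^\star)$ are

$$(0,0),\quad(\tfrac14,\tfrac12),\quad(\tfrac38,1),\quad(\tfrac12,\tfrac12),\quad(1,1),$$

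which lie on the graph of a 4-Lipschitz function. In the reference process, every cash-out wins with probability $3/8$ and every full string with probability $1/2$.

*No value class.* A fresh tag is drawn after each action, and a state records all actions and tags. An episode that leaves $\theta$ has outcome $\chi(z)$, where $z$ is the tag drawn after its first wrong action. Under the uniform base policy, $V^\star\in\{0,1\}$ and $v\ge V^\star/2$, so $V^\star$ is $(2,0)$-ranked. In the reference process, outcomes are independent fair bits.

*No failures.* A state records the actions and a flag. The first wrong action raises the flag with probability $1/2$, and nothing else changes it. The episode wins exactly when the flag stays down. Then $V^\star$ is the indicator that the flag is down, for every $\theta$, and the uniform base policy has $v\ge V^\star/2$.

The learner's record of an episode can be generated by running its policy with the flag held down. If the resulting string differs from $\theta$, we report it as a success with probability $1/2$, and otherwise report only a failure. The reference process does this for every string.

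In all three families, Lemma C.1 bounds the probability of entering $\theta$ by $1/4+\alpha$. Under the coupling, any other attempt succeeds with probability at most $1/2$. The expected suboptimality is therefore at least $3/8-O(\alpha)$, which exceeds $1/3$ for large $N$. ∎
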